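# Semirandom Planted Colorable Subgraphs against a Monotone Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Louis and Vora gave an algorithm that approximately recovers a roughly balanced bipartite graph planted on a set $S$ of $k=\Omega(\sqrt{n\log n})$ vertices. In their model the cut of $S$ is random with edge probability $1/2$, and the graph outside $S$ is adversarial. We study this problem in the full model of Feige and Kilian, where the adversary may also add edges to the cut. We let the adversary choose the planted graph after seeing the cut, and we let the number of colors grow.

For an absolute constant $c>0$ and all $r\le n^{c}$, we approximately recover an arbitrary planted $r$-colorable graph once $k\gg r\sqrt{n\log n}$. More precisely, a single polynomial time algorithm outputs a list of sets, and with high probability some union of at most $r$ of them differs from $S$ in $O(r\sqrt{n\log n})+o(k)$ vertices. No balance is assumed. The same algorithm gives approximate list recovery at size $O(\sqrt{n\log n})$ for every fixed hereditary class that omits a complete graph. Previous polynomial time algorithms for the full model needed $r=1$ and $k\ge n^{1/2+\epsilon}$. If no cut edges are added and the planted graph is fixed in advance, we obtain the guarantee for every $r$, with no false positives.

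**Keywords and phrases** Semirandom Models, Monotone Adversary, Planted Subgraphs, Graph Coloring, List Decoding

## 1 Introduction

Finding a largest induced $r$-colorable subgraph is NP-hard [19]. For $r=1$ it is the maximum independent set problem, which is hard even to approximate within $n^{1-\epsilon}$ [11]. Semirandom models ask how little randomness is enough to make such problems tractable.

Feige and Kilian [7] plant an independent set $S$ of size $k$ and join it to the other vertices at random. An adversary then chooses the graph outside $S$ and adds any cut edges it likes. The second power is called a *monotone adversary*. For edge probability $1/2$, [17] recovered a list containing $S$ when $k=\Omega(n^{2/3})$, and [4] did so for $k\ge n^{1/2+\epsilon}$ in time $n^{O(1/\epsilon)}$. Without the monotone adversary, the greedy algorithm of [3] works for $k=\Omega(\sqrt{n\log n})$ by the analysis of [10]. It was asked in [3] whether a monotone adversary shifts the computational threshold.

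Louis and Vora [16] made the planted graph itself arbitrary, subject only to being bipartite. Without a monotone adversary, they recover it approximately at size $\Omega(\sqrt{n\log n})$, provided that the ratio of its color classes is below $3$. They also treat three equal classes, and they leave larger ratios open.

An arbitrary planted graph causes a difficulty that a planted independent set does not. A color class of size $k/r$ has worst-case edges to the rest of $S$. Their effect on a correlation between rows of the adjacency matrix can be $r$ times that of the class itself. A monotone adversary can moreover copy patterns from $G[S]$ into the cut. We show that, up to a constant factor, these two powers together cost nothing in the required size of a color class, even with polynomially many colors.

▶ **Definition 1** (Semirandom Planted Subgraph). *Fix a set $S\subseteq V=[n]$ of size $k$, and let $\bar S=V\setminus S$. In the* full model, *a graph $G$ on $V$ is generated as follows.*

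1. *Random cut: each pair in $S\times\bar S$ becomes an edge independently with probability $1/2$.*
2. *Monotone changes: an adversary who sees these edges adds any further edges to the cut.*
3. *The two sides: the adversary chooses $G[S]$ and $G[\bar S]$.*

*In the* plain model, *$G[S]$ is fixed before Step 1, and Step 2 is omitted.*

The plain model with $G[S]$ bipartite is the model of [16]. Our algorithms are deterministic and receive only $G$. All statements assume that $n$ is sufficiently large.

When $r$ grows, we cannot ask for a short list of candidates for $S$ itself. Indeed, split $V$ into independent sets of size $k/r$ with random edges between them. Then any $r$ of these sets could form $S$. We therefore output a list of building blocks for $S$.

▶ **Theorem 2.** *There are absolute constants $C,c>0$ and a polynomial time algorithm that outputs a list $\mathcal L$ of vertex sets with the following guarantee. In the full model, with probability at least $1-1/n$, if $G[S]$ is $r$-colorable with $r\le n^c$, then some union $W$ of at most $r$ members of $\mathcal L$ satisfies*
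$$|W\,\Delta\, S|\le Cr\sqrt{n\log n}+3kn^{-c}.$$

The running time does not depend on $r$. In the example above, the color classes are planted independent sets of size $k/r$, and no polynomial time algorithm is known to find such sets when $k/r=o(\sqrt n)$. Theorem 2 comes within a factor $O(\sqrt{\log n})$ of this barrier.

Theorem 2 follows from a statement that makes no global assumption on $G[S]$. Every large sparse subset of $S$ is mostly contained in a listed set that barely leaves $S$.

▶ **Theorem 3.** *There is an absolute constant $\eta>0$ such that, in the full model, the list $\mathcal L$ has the following property with probability at least $1-1/n$. Let $I\subseteq S$ be any set of size $s\ge\max\{C\sqrt{n\log n},\,kn^{-2c}\}$ such that $G[I]$ has maximum degree $d\le\eta s$. Then some $X\in\mathcal L$ satisfies*
$$|X\setminus S|\le sn^{-2c}\qquad\text{and}\qquad |I\setminus X|\le sn^{-2c}+\frac{d}{8\eta}.$$

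This also determines which hereditary classes, meaning classes closed under taking induced subgraphs, can be recovered in the full model.

▶ **Corollary 4.** *Fix a hereditary class $\mathcal C$ and $0<\epsilon\le1/4$, and consider the full model with $G[S]\in\mathcal C$. If $\mathcal C$ omits some complete graph, then for $k\ge C_{\mathcal C,\epsilon}\sqrt{n\log n}$ a polynomial time algorithm outputs a list that, with probability at least $1-1/n$, contains a set $W$ with $|W\Delta S|\le\epsilon k$. If $\mathcal C$ contains all complete graphs, then no list of polynomial size has this guarantee for any $\sqrt n\le k\le n/2$.*

In the plain model we need no restriction on $r$. The case $r=2$ of the next theorem answers the question of [16] about unbalanced color classes.

▶ **Theorem 5.** *There is a polynomial time algorithm whose output list has the following property in the plain model, with probability at least $1-1/n$. For every independent set $I\subseteq S$ of size $s\ge C\sqrt{n\log n}$, the list contains a set $X\subseteq S$ with $|I\setminus X|<4k/s$. Consequently, for every $r$, if $G[S]$ is $r$-colorable, then some union $W\subseteq S$ of at most $r$ listed sets satisfies $|S\setminus W|\le Cr\sqrt{n\log n}$.*

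We have not optimized any constants. The proof gives $c=1/2000$, and the running times have large exponents.

### 1.1 Other Related Work

**Randomness outside the planted set.** [15] recover an arbitrary planted $r$-colorable graph in the complementary model, where $G[\bar S]$ is random and the cut is adversarial. For constant edge probability they need $k=\Omega(r\sqrt n)$, so our dependence on $r$ matches theirs. [12] extend that model to hypergraphs. [13] exactly recover a planted regular bipartite graph when all other edges are random, allowing monotone additions outside $S$.

**Planted sets of nearly full size.** [9] combine a random cut with two arbitrary sides. Their planted set has $(1-\epsilon)n$ vertices, and their adversary does not see the cut. In the worst case, [1] approximate the minimum vertex deletion to a bipartite graph within a factor $O(\sqrt{\log n})$.

**Techniques.** Entrywise products of rows were introduced for this problem in [3]. Lemma 6 is the $1$-norm estimate of [10], which builds on [18]; we reprove it for longer products. Counting nearly orthogonal vectors that agree on many coordinates is the idea behind Plotkin's bound, and a related count underlies the certificates of [4]. Optimizing over the entries that a monotone adversary may have changed is familiar from the theta function [8]. The deletion step of Algorithm 2 is a filter in the sense of robust statistics [6]. Lemma 11 adapts the exchange argument of [17].

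## 2 Proof Overview

Let $I\subseteq S$ be an independent set of size $s$. For a set $\alpha$ of $t$ vertices, where $t$ is a large even constant, consider the entrywise product of their rows in the signed adjacency matrix. If $\alpha\subseteq I$, this product equals $1$ on $I$. In the plain model it also looks random on $\bar S$: any bounded vector correlates there with at most $n$ of the products.

**The rest of $S$ cannot cancel the signal**

Averaged over $\alpha\in I^t$, each coordinate of the product is an even power, so it is nonnegative. The worst-case coordinates in $S\setminus I$ can therefore make large correlations rare, but they cannot remove them. One good choice of $\alpha$ finds a polynomially large part of $I$. That part supplies enough further products to find almost all the rest. This proves Theorem 5.

**Undoing the added edges**

In the full model, we know the original product only at vertices with no neighbor in $\alpha$. We fill in the other entries by linear programming, choosing the vector $f_\alpha$ to correlate as little as possible with the vectors chosen earlier. The vectors with $\alpha\subseteq I$ are all positive on $I$, so many pairs of them must remain correlated. If $f_\alpha$ has few correlated partners in total, then subsets of $I$ are heavily overrepresented among them. This reveals a small set that meets $I$ substantially.

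**Neutralizing the rest of $S$**

The main obstacle is that $f_\alpha$ may have many partners because of the coordinates in $S\setminus I$. In that case the dual linear program exposes a set of about $s$ vertices of $S$. This set may be disjoint from $I$, and there may be $k/s$ such sets. Guessing and removing them one after another would take time $n^{\Omega(k/s)}$.

We instead run a sieve on each exposed set separately. Either the sieve finds part of $I$, or it shows that most subsets of $I$ have random-looking completions on that set. If it never finds part of $I$, we glue these completions together. The gluing happens only in the analysis: the linear program has already optimized over all completions, including the glued one. This shows that $f_\alpha$ had few partners after all.

A second sieve turns the small set into one containing most of $I$. A semidefinite program then removes the vertices of $\bar S$.

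## 3 Algorithm and Analysis

Logarithms are natural, and $x_+=\max\{x,0\}$. We fix
$$t=8000,\quad c=\frac1{2000},\quad \eta=\frac1{32t},\quad C=640\sqrt t,\quad \tau=5\sqrt{tn\log n},\quad \tau_S=5\sqrt{tk\log n}.$$
Thus $C\sqrt{n\log n}=128\tau$. For $B\subseteq V$, write $\langle u,v\rangle_B=\sum_{y\in B}u(y)v(y)$ and $\|u\|_B=\sum_{y\in B}|u(y)|$. A set is *small* if it has between $1$ and $t$ elements.

For $a,y$ on opposite sides of the cut, let $R_{ay}=-1$ if $ay$ became an edge in Step 1, and $R_{ay}=1$ otherwise. For a set $\alpha$ on one side, let $R_\alpha$ be the vector on the other side given by $R_\alpha(y)=\prod_{a\in\alpha}R_{ay}$.

▶ **Lemma 6** (following [10]). *With probability at least $1-2/n^2$, every family $\mathcal A$ of $m$ small subsets of $S$ and every family $\mathcal B$ of $m$ small subsets of $\bar S$ satisfy*
$$\Big\|\sum_{\alpha\in\mathcal A}R_\alpha\Big\|_{\bar S}\le n\sqrt m+\tfrac45m\tau,\qquad \Big\|\sum_{\alpha\in\mathcal B}R_\alpha\Big\|_{S}\le k\sqrt m+\tfrac45m\tau_S. \tag{1}$$
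*In that case, for every $u\in[-1,1]^V$:*

*(a) at most $n$ small sets $\alpha\subseteq S$ have $\langle R_\alpha,u\rangle_{\bar S}>\tau$;*

*(b) at most $n$ small sets $\alpha\subseteq\bar S$ have $\langle R_\alpha,u\rangle_{S}>\tau_S$.*

**Proof.** For a probability distribution $\mu$ on small subsets of $S$, put $x_y(\mu)=\sum_\alpha\mu_\alpha R_\alpha(y)$. Distinct products are orthonormal random variables, so $\mathbb E|x_y(\mu)|\le\|\mu\|_2$. Let
$$\Xi=\sup_\mu\sum_{y\in\bar S}\big(|x_y(\mu)|-\mathbb E|x_y(\mu)|\big).$$
Different vertices $y$ involve independent columns of $R$. Let $\xi_y$ be independent uniform signs. By the contraction principle [14], applying a $1$-Lipschitz function to each $x_y$ does not increase $\mathbb E_\xi\sup_\mu\sum_y\xi_yx_y$. Together with symmetrization, this gives
$$\mathbb E\,\Xi\le2\,\mathbb E\sup_\mu\sum_y\xi_y|x_y(\mu)|\le2\,\mathbb E\max_\alpha\sum_y\xi_yR_\alpha(y)\le2\sqrt{2tn\log n}.$$
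The last step uses that there are at most $n^t$ small sets.

Changing one column changes $\Xi$ by at most $1$. By McDiarmid's inequality, $\Xi\le\mathbb E\,\Xi+\sqrt{n\log n}\le\frac45\tau$ with probability at least $1-n^{-2}$. Taking $\mu$ uniform on $\mathcal A$ proves the first inequality in (1). The second is proved in the same way, with the $k$ vertices of $S$ as coordinates.

If $m\ge1$ sets satisfy the inequality in (a), then (1) gives $m\tau/5<n\sqrt m$, so $m\le n$. Part (b) is identical. ◀

From now on we assume that the conclusions of Lemma 6 hold. They hold for all $u$ at once, so $u$ may depend on the cut and on the adversary's choices.

### 3.1 Semirandom Planted Subgraphs in the Plain Model

Let $A_{xy}=-1$ if $xy$ is an edge of $G$, and $A_{xy}=1$ otherwise, including when $x=y$. Put $A_\alpha(y)=\prod_{a\in\alpha}A_{ay}$. A pair $\beta\in\binom V2$ *responds* to $\alpha$ if $\langle A_\alpha,A_\beta\rangle>2\tau$.

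**Algorithm 1** Closure of a seed.

1. For each small set $\alpha_0\subseteq V$, do the following.
2. Let $X$ be the union of all pairs that respond to $\alpha_0$.
3. While some pair $\beta\not\subseteq X$ responds to more than $n$ small subsets of $X$, add $\beta$ to $X$.
4. Output $X$.

**Proof of Theorem 5.** By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$ the following hold for all $\alpha\subseteq S$ with $|\alpha|\le t$ and all pairs $\beta$:
$$\langle A_\alpha,A_\beta\rangle_S\le\tau\ \text{ if }\beta\not\subseteq S,\qquad\quad \langle A_\alpha,A_\beta\rangle_{\bar S}\ge-\tau\ \text{ if }\beta\subseteq S. \tag{2}$$
The first expression is a sum of independent signs because $G[S]$ is fixed in advance. So is the second, unless $\alpha=\beta$, in which case it is nonnegative. Combining (2) with Lemma 6(a), we get:

$(*)$ A pair $\beta\not\subseteq S$ responds to at most $n$ small subsets of $S$.

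Let $J,Z\subseteq I$ satisfy $|J|\ge n^{1/4}$ and $|Z|\ge4k/s$. Draw $a_1,\dots,a_t\in J$ and $x,x'\in Z$ uniformly and independently. Let $\alpha$ be the set of vertices that occur an odd number of times among the $a_i$. At most $t/2$ other vertices occur, so each value of $\alpha$ has probability at most $(2t)^t|J|^{-t/2}\le n^{-10}$. Moreover,
$$\mathbb E\sum_{y\in S}A_\alpha(y)A_{xy}A_{x'y}=\sum_{y\in S}\big(\mathbb E_{a\in J}A_{ay}\big)^t\big(\mathbb E_{x\in Z}A_{xy}\big)^2\ge s,$$
since all terms are nonnegative and those with $y\in I$ equal $1$. The sum on the left is at most $k$, so it is at least $s/2$ with probability at least $s/2k$. Also $\Pr[x=x']\le s/4k$ and $s/2-\tau>2\tau$. By (2),
$$\Pr\big[x\ne x'\text{ and }\{x,x'\}\text{ responds to }\alpha\big]\ge s/4k. \tag{3}$$

First take $J=Z=I$. Call $\alpha$ bad if it is empty or if some pair $\beta\not\subseteq S$ responds to it. By $(*)$, $\alpha$ is bad with probability at most $(n^3+1)n^{-10}\le s/8k$. Hence some $\alpha_0$ that is not bad gets a response from at least an $s/8k$ fraction of $I^2$. For this seed, Step 2 produces a set $X\subseteq S$ with $|X\cap I|^2\ge s^3/8k\ge\sqrt n$. By $(*)$, Step 3 preserves $X\subseteq S$.

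Suppose that $|I\setminus X|\ge4k/s$ when Step 3 ends. Apply (3) with $J=X\cap I$ and $Z=I\setminus X$. Some pair in $Z$ responds to $\alpha$ with probability at least $s/4k\ge1/n$, and so responds to at least $n^9-1$ small subsets of $X$. Then Step 3 would not have ended.

For the last assertion, take one set $X$ for each color class of size at least $C\sqrt{n\log n}$. Every class, large or not, then has at most $C\sqrt{n\log n}$ uncovered vertices. ◀

### 3.2 Semirandom Planted Subgraphs in the Full Model

We now prove Theorem 3. Fix $I,s,d$ as in its statement, and let $\Lambda=\lceil n^{1/1000}\rceil$. The algorithm will try all values of $s$. For large $n$ we have
$$k\le\Lambda s,\qquad \tau\le s/128,\qquad \sqrt s\ge\Lambda^{200},\qquad \tau_S\le s\Lambda^{-199},\qquad td\le s/32. \tag{4}$$
Let $N(\alpha)$ be the set of vertices with **no** neighbor in $\alpha$. Since the adversary only adds cut edges,
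$$R_\alpha(y)=1\quad\text{whenever $\alpha$ lies on one side of the cut and $y\in N(\alpha)$ lies on the other.} \tag{5}$$

**Completion Procedure.** The procedure $\mathsf{Complete}(\mathcal P,Q,b,\theta)$ takes a family $\mathcal P\subseteq\binom Vt$, a set $Q\subseteq V$, a number $b\in\{1/3,1\}$ and a threshold $\theta>0$. For $\alpha\in\mathcal P$, let
$$F_\alpha=\{f\in[-1,1]^Q: f(y)\ge b\text{ for all }y\in N(\alpha)\cap Q\}.$$
The procedure goes through $\mathcal P$ in a fixed order and solves the linear program
$$v_\alpha=\min_{f\in F_\alpha}\ \sum_{\beta<\alpha}\big(\langle f,f_\beta\rangle-\theta\big)_+ .$$
It obtains $f_\alpha$ by rounding the entries of a minimizer up to multiples of $n^{-t-1}$. This keeps all bit lengths polynomial. We still have $f_\alpha\in F_\alpha$, and
$$\sum_{\beta<\alpha}\big(\langle f_\alpha,f_\beta\rangle-\theta\big)_+\le v_\alpha+1. \tag{6}$$

By linear programming duality, we can also compute numbers $\lambda_{\alpha\beta}\in[0,1]$ such that $v_\alpha=\min_{f\in F_\alpha}\sum_{\beta<\alpha}\lambda_{\alpha\beta}(\langle f,f_\beta\rangle-\theta)$. When $v_\alpha>0$, put
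$$w_\alpha=\sum_{\beta<\alpha}\lambda_{\alpha\beta},\qquad h_\alpha=\frac1{w_\alpha}\sum_{\beta<\alpha}\lambda_{\alpha\beta}f_\beta\in[-1,1]^Q.$$
Then
$$\langle f,h_\alpha\rangle\ge\theta+v_\alpha/w_\alpha\qquad\text{for all }f\in F_\alpha. \tag{7}$$
The left side is at most $n$, so $w_\alpha\ge v_\alpha/n$.

**Algorithm 2** $\mathsf{Sieve}(Q,\Gamma)$, for $\Gamma\in\{\Lambda,\Lambda^4\}$ and $|Q|\le s\Gamma^3$.

Set $U=\emptyset$, $\mathcal P=\binom Vt$ and $\theta=s\Gamma^{-6}$. Repeat the following round until $\mathcal P$ is empty, and then return $U$.

1. Run $\mathsf{Complete}(\mathcal P,Q,1,\theta)$.
2. Let $Y$ be the set of vertices that lie in at least $|\mathcal P|/(s\Gamma^{11})$ members of $\mathcal P$. Let $\mathcal K=\{\alpha\in\mathcal P:\alpha\cap Y=\emptyset,\ v_\alpha>n^3\}$.
3. *Halving.* If $|\mathcal K|\le|\mathcal P|/2$, add $Y$ to $U$ and replace $\mathcal P$ by $\mathcal K$.
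4. *Deletion.* Otherwise, for $\alpha\in\mathcal K$ and $y\in Q$, let $\psi_\alpha(y)=h_\alpha(y)$ if $y\in N(\alpha)$, and $\psi_\alpha(y)=-|h_\alpha(y)|$ if not. Let $\Psi$ be the average of $\psi_\alpha$ over $\mathcal K$. Delete $Z=\{y\in Q:\Psi(y)\ge\Gamma^{-9}/2\}$ from $Q$.

The next lemma says that, on almost all of $Q\cap S$, the $t$-sets avoiding $U$ have completions that behave like the random products in Lemma 6(a).

▶ **Lemma 7.** *$\mathsf{Sieve}(Q,\Gamma)$ runs in polynomial time and returns a set $U$ with $|U|\le s\Gamma^{12}$. Moreover, there are a set $Q^*\subseteq Q\cap S$ and vectors $g_\alpha\in[-1,1]^{Q^*}$, one for each $t$-set $\alpha\subseteq V\setminus U$, such that:*

*(i) $|(Q\cap S)\setminus Q^*|\le s\Lambda^{-100}$;*

*(ii) $g_\alpha=1$ on $N(\alpha)\cap Q^*$;*

*(iii) for every $u\in[-1,1]^{Q^*}$, at most $n^3$ sets $\alpha$ have $\langle g_\alpha,u\rangle>s\Gamma^{-2}$.*

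**Proof.** There are at most $2t\log n$ halving rounds, and in each of them $|Y|\le ts\Gamma^{11}$. This gives the bound on $|U|$.

In a deletion round, (7) gives $\sum_y\psi_\alpha(y)=\min_{f\in F_\alpha}\langle f,h_\alpha\rangle\ge\theta$, so $\sum_y\Psi(y)\ge\theta$. The vertices outside $Z$ contribute at most $s\Gamma^3\cdot\Gamma^{-9}/2=\theta/2$. Since $\Psi\le1$, we get $|Z|\ge\theta/2$. Hence there are at most $2\Gamma^9$ deletion rounds, and the running time is polynomial.

Let $Q^*$ consist of the vertices of $Q\cap S$ that are never deleted. To prove (i), fix a deletion round. We bound $\sum_{y\in Z\cap S}\Psi(y)$ from above.

A member of $\mathcal K$ that meets $S$ contains a vertex of $S\setminus Y$. There are at most $k|\mathcal P|/(s\Gamma^{11})\le2\Gamma^{-10}|\mathcal K|$ such members. Together they contribute at most $2\Gamma^{-10}|Z\cap S|$.

For a member $\alpha\subseteq\bar S$ of $\mathcal K$, (5) gives $\psi_\alpha(y)\le R_\alpha(y)h_\alpha(y)$ for all $y\in Z\cap S$. Let $e_\alpha$ be the number of $\beta\in\mathcal P$ with $\langle R_\alpha,f_\beta\rangle_{Z\cap S}>\tau_S$. Since $w_\alpha\ge n^2$,
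$$\sum_{y\in Z\cap S}\psi_\alpha(y)\le\frac1{w_\alpha}\sum_{\beta<\alpha}\lambda_{\alpha\beta}\langle R_\alpha,f_\beta\rangle_{Z\cap S}\le\tau_S+\frac{e_\alpha}n .$$
The set $Z$ is the same for all $\alpha$. We may therefore apply Lemma 6(b) to each $f_\beta$, set to zero outside $Z\cap S$. This gives $\sum_\alpha e_\alpha\le n|\mathcal P|\le2n|\mathcal K|$. Altogether,
$$\tfrac12\Gamma^{-9}|Z\cap S|\le\sum_{y\in Z\cap S}\Psi(y)\le2\Gamma^{-10}|Z\cap S|+\tau_S+2 .$$
Thus $|Z\cap S|\le8\Gamma^9\tau_S$. By (4), the total over all deletion rounds is at most $16\Gamma^{18}\tau_S\le s\Lambda^{-100}$.

A $t$-set $\alpha$ disjoint from $U$ leaves $\mathcal P$ in a halving round in which $v_\alpha\le n^3$. Let $g_\alpha$ be that round's vector $f_\alpha$, restricted to $Q^*$. Then (ii) holds.

For (iii), suppose that $m\ge1$ such sets from one round have $\langle g_\alpha,u\rangle>s\Gamma^{-2}$. We have $\|u\|_2^2\le k\le s\Gamma$. By the Cauchy–Schwarz inequality and (6),
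$$m^2s^2\Gamma^{-4}\le s\Gamma\,\Big\|\sum_\alpha f_\alpha\Big\|_2^2\le s\Gamma\big(mn+m^2s\Gamma^{-6}+2m(n^3+1)\big).$$
Hence $m\le6n^3\Gamma^5/s$. The sum of this bound over the halving rounds is at most $n^3$. ◀

Next we convert a family that is rich in subsets of $I$ into a set of vertices.

▶ **Lemma 8.** *Given $s$ and $\mathcal F\subseteq\binom Vt$, one can compute in polynomial time a collection of sets, each of size at most $4\Lambda s$, with the following property. If $|\mathcal F|\le5n^5s^t$ and $|\mathcal F\cap\binom It|\ge\binom st/n$, then one of the sets contains at least $s/4\Lambda$ vertices of $I$.*

**Proof.** Let $\pi$ be the uniform distribution on all orderings of members of $\mathcal F$. For each prefix $\gamma$ of length less than $t$ and positive probability, let $\pi(\cdot\mid\gamma)$ be the law of the next vertex. Output the sets $V_\gamma=\{y:\pi(y\mid\gamma)\ge1/(4\Lambda s)\}$, which have size at most $4\Lambda s$.

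Let $\rho=\max_\gamma\sum_{y\in I}\sqrt{\pi(y\mid\gamma)/s}$. Summing over one coordinate at a time, starting from the last, gives
$$\rho^t\ge\sum_{a\in I^t}\sqrt{\pi(a)s^{-t}}\ge\frac{s^t/2n}{\sqrt{5\,t!\,n^5s^{2t}}}\ge n^{-4}.$$
So $\rho\ge\Lambda^{-1/2}$. For a maximizing $\gamma$, the vertices of $I\setminus V_\gamma$ contribute at most $\frac12\Lambda^{-1/2}$ to $\rho$. By the Cauchy–Schwarz inequality, the others contribute at most $\sqrt{|V_\gamma\cap I|/s}$. The claim follows. ◀

We can now state the main algorithm. Put $\kappa=\Lambda^{-98}$. For $U'\subseteq V$, let $\mathcal M(U')$ be the set of positive semidefinite $U'\times U'$ matrices with entries in $[0,1]$. On this set define the concave function
$$\Phi(M)=\sum_{x,y\in U'}\min\{M_{xy},\kappa\}\;-\;4\sum_{x,y\in U':\ xy\in E(G)}M_{xy},$$
where both sums run over ordered pairs.

**Algorithm 3** The list $\mathcal L$. For each $s\in[n]$, do the following.

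1. Run $\mathsf{Complete}(\binom Vt,V,1/3,\theta)$ with $\theta=s/32$. Start with $\mathcal U=\emptyset$.
2. For each $\alpha$, apply Lemma 8 to $\mathcal F_\alpha=\{\beta<\alpha:\langle f_\alpha,f_\beta\rangle\ge\theta+1\}$, and add the resulting sets to $\mathcal U$.
3. For each $\alpha$ with $v_\alpha>0$, let $Q_\alpha$ consist of the $\min\{n,s\Lambda^3\}$ vertices where $|h_\alpha|$ is largest. Add $U_\alpha=\mathsf{Sieve}(Q_\alpha,\Lambda)$ to $\mathcal U$.
4. For each $U\in\mathcal U$, let $U'=\mathsf{Sieve}(U,\Lambda^4)$. Find $M\in\mathcal M(U')$ that maximizes $\Phi$ up to an additive error of $1$. Add $X_a=\{y\in U':M_{ay}\ge\kappa/2\}$ to $\mathcal L$ for every $a\in U'$.

Every member of $\mathcal U$ has size at most $s\Lambda^{12}$, so the calls to $\mathsf{Sieve}$ in Step 4 are legitimate. Maximizing $\Phi$ is a semidefinite program. The whole algorithm therefore takes polynomial time. We analyze the iteration with $s=|I|$.

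▶ **Lemma 9.** *Some $U\in\mathcal U$ satisfies $|U\cap I|\ge s\Lambda^{-2}$.*

**Proof.** Assume that no set $U_\alpha$ from Step 3 has this property. We show that Step 2 succeeds. Throughout, $f_\alpha,v_\alpha,w_\alpha,h_\alpha$ and $\theta$ refer to Step 1.

*Gluing the completions.* Let $Q^*_\alpha$ be the set that Lemma 7 provides for $Q_\alpha$. Choose $\alpha_1,\alpha_2,\dots$ for as long as possible so that each set
$$T_i=Q^*_{\alpha_i}\setminus(T_1\cup\dots\cup T_{i-1})$$
has at least $s/128$ elements. The $T_i$ are disjoint subsets of $S$, so the process stops after $m\le128\Lambda$ steps. Put $S_0=S\setminus\bigcup_iT_i$ and $D=V\setminus S_0$. By maximality and Lemma 7(i),
$$|Q_\alpha\cap S_0|<s/64\qquad\text{whenever }v_\alpha>0. \tag{8}$$

Let $I_0=I\setminus\bigcup_iU_{\alpha_i}$. By assumption $|I_0|\ge(1-128/\Lambda)s$, so $\binom{|I_0|}t\ge\frac34\binom st$. For $\alpha\in\binom{I_0}t$, define $g_\alpha\in[-1,1]^D$ as follows. On $\bar S$ it equals $R_\alpha$. On $T_i$ it equals the vector that Lemma 7 assigns to $\alpha$ for the input $Q_{\alpha_i}$. By (5) and Lemma 7(ii), $g_\alpha=1$ on $N(\alpha)\cap D$.

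Let $u\in[-1,1]^V$. Apply Lemma 6(a) to $u$, and apply Lemma 7(iii) to $u$ set to zero outside $T_i$, for each $i$. It follows that all but at most $n+mn^3\le n^4$ sets $\alpha$ satisfy
$$\langle g_\alpha,u\rangle_D\le\tau+ms\Lambda^{-2}\le\theta/2 .$$
Let $e_\alpha$ be the number of $\beta\in\binom Vt$ with $\langle g_\alpha,f_\beta\rangle_D>\theta/2$. Then $\sum_\alpha e_\alpha\le n^4\binom nt\le n^4s^t\binom st$, where we used $s^2\ge n\log n$. By Markov's inequality, the family
$$\mathcal T=\Big\{\alpha\in\tbinom{I_0}t: e_\alpha\le4n^4s^t\Big\}$$
has at least $\frac12\binom st$ members.

*Members of $\mathcal T$ have few partners.* We claim that $v_\alpha\le ne_\alpha$ for $\alpha\in\mathcal T$. Suppose not. Then $v_\alpha>0$, and $h=h_\alpha$ satisfies
$$\langle g_\alpha,h\rangle_D\le\theta/2+ne_\alpha/w_\alpha\le\theta/2+v_\alpha/w_\alpha .$$
Let $f$ equal $\frac23g_\alpha-\frac13\operatorname{sign}(h)$ on $D$, and $1$ on $S_0$. This vector lies in $F_\alpha$, so (7) gives
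$$\theta+\frac{v_\alpha}{w_\alpha}\le\|h\|_{S_0}+\frac23\Big(\frac\theta2+\frac{v_\alpha}{w_\alpha}\Big)-\frac13\|h\|_D .$$
Hence $\|h\|_{S_0}\ge s/48+\frac13\|h\|_D$. In particular $\|h\|_V\le4\|h\|_{S_0}\le4\Lambda s$, so $|h|\le4\Lambda^{-2}$ outside $Q_\alpha$. Therefore
$$|Q_\alpha\cap S_0|\ge s/48-4k\Lambda^{-2}>s/64,$$
which contradicts (8). This proves the claim. By (6), every $\alpha\in\mathcal T$ now satisfies $|\mathcal F_\alpha|\le v_\alpha+1\le5n^5s^t$.

*Some member of $\mathcal T$ has many partners inside $I$.* Fix $y\in I$. At most a $td/s\le1/32$ fraction of the $t$-subsets of $I$ contain a neighbor of $y$, and these make up at most $1/16$ of $\mathcal T$. So the average of $f_\alpha(y)$ over $\mathcal T$ is at least $\frac{15}{16}\cdot\frac13-\frac1{16}=\frac14$. Since $s/16=2\theta$, we obtain
$$2\theta|\mathcal T|^2\le\Big\|\sum_{\alpha\in\mathcal T}f_\alpha\Big\|_2^2\le n|\mathcal T|+(\theta+1)|\mathcal T|^2+2n\sum_{\alpha\in\mathcal T}|\mathcal F_\alpha\cap\mathcal T| .$$
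As $|\mathcal T|\ge n$, some $\alpha\in\mathcal T$ has $|\mathcal F_\alpha\cap\mathcal T|\ge(\theta-2)|\mathcal T|/2n\ge\binom st/n$. Lemma 8 applies to this $\mathcal F_\alpha$, and gives a set with at least $s/4\Lambda\ge s\Lambda^{-2}$ vertices of $I$. ◀

▶ **Lemma 10.** *For $U$ as in Lemma 9, the set $U'=\mathsf{Sieve}(U,\Lambda^4)$ satisfies $|U'|\le s\Lambda^{48}$ and $|I\setminus U'|\le3td+\Lambda$.*

**Proof.** The size bound is part of Lemma 7. Let $Q^*$ and $g_\alpha$ be given by that lemma, and put $B=Q^*\cap I$. By part (i), $|B|\ge s\Lambda^{-2}/2$.

Each vertex of $B$ has at most $d$ neighbors in $I$. So at most $3td$ vertices of $I$ have more than $|B|/3t$ neighbors in $B$. Remove these vertices from $I\setminus U'$, and call the remaining set $I'$.

Every $t$-set $\alpha\subseteq I'$ has $|B\setminus N(\alpha)|\le|B|/3$. By part (ii), $\langle g_\alpha,1_B\rangle\ge|B|/3>s\Lambda^{-8}$. Part (iii) now gives $\binom{|I'|}t\le n^3$, and so $|I'|\le tn^{3/t}\le\Lambda$. ◀

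▶ **Lemma 11.** *Let $U'$ be as in Lemma 10, and let $J=I\cap U'$. Some $a\in J$ satisfies $|X_a\setminus S|\le12s\Lambda^{-52}$ and $|J\setminus X_a|\le18s\Lambda^{-2}+48d$.*

**Proof.** We compare $M$ with two other members of $\mathcal M(U')$.

Let $Y=U'\setminus S$. Let $\sigma=\sum M_{ay}$ and $\sigma_R=\sum R_{ay}M_{ay}$, where both sums run over $a\in U'\cap S$ and $y\in Y$. Every pair with $R_{ay}=-1$ is an edge, so the edges carry at least $(\sigma-\sigma_R)/2$ of the mass $\sigma$. Setting all entries across the cut to zero keeps $M$ in $\mathcal M(U')$, and it increases $\Phi$ by at least $2\big(2(\sigma-\sigma_R)-\sigma\big)$. Hence $\sigma\le2\sigma_R+1/2$.

The matrix $M$ is the Gram matrix of vectors of length at most $1$. Grothendieck's inequality (see [2]) says that a bilinear form evaluated on such vectors is at most twice its maximum on signs. Applying (1) separately to the two sign classes of $z$, we get
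$$\sigma_R\le2\max_{z\in\{\pm1\}^Y}\Big\|\sum_{y\in Y}z_yR_{\{y\}}\Big\|_S\le4k\sqrt{|Y|}+2|Y|\tau_S .$$
By (4) and $|Y|\le s\Lambda^{48}$, it follows that $\sigma\le s^2\Lambda^{-150}$. Therefore
$$\sum_{a\in J}|X_a\setminus S|\le2\sigma/\kappa\le2s^2\Lambda^{-52}. \tag{9}$$

Next, replace $M$ by $(1-\kappa)M+\kappa1_J1_J^{\top}$. In the first sum of $\Phi$, each term in $J\times J$ becomes $\kappa$, and every other term drops by at most $\kappa^2$. The subtracted term grows by at most $4\kappa ds$. Hence
$$\sum_{a,y\in J}(\kappa-M_{ay})_+\le\kappa^2|U'|^2+4\kappa ds+1 .$$
Each pair with $y\notin X_a$ contributes at least $\kappa/2$ to the left side, so
$$\sum_{a\in J}|J\setminus X_a|\le3s^2\Lambda^{-2}+8ds. \tag{10}$$

By Lemma 10 and (4), $|J|\ge s/2$. By Markov's inequality, there is an $a\in J$ whose terms in (9) and (10) are both at most three times the respective average. This $a$ has the stated properties. ◀

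**Proof of Theorem 3.** The event of Lemma 6 has probability at least $1-1/n$, and it depends neither on $I$ nor on the adversary. On this event, Lemmas 9, 10 and 11 give a set $X\in\mathcal L$ with $|X\setminus S|\le s/\Lambda$ and
$$|I\setminus X|\le(3t+48)d+18s\Lambda^{-2}+\Lambda\le4td+s/\Lambda .$$
Since $4t=1/8\eta$ and $\Lambda\ge n^{2c}$, the theorem follows. ◀

### 3.3 Colorable Graphs and Hereditary Classes

**Proof of Theorem 2.** Let $s_0=\max\{C\sqrt{n\log n},kn^{-2c}\}$. Apply Theorem 3, with $d=0$, to every color class of size at least $s_0$, and let $W$ be the union of the resulting sets. Then $|W\setminus S|\le kn^{-2c}$, and $W$ misses at most $kn^{-2c}$ vertices of these classes. The other classes contain at most $rs_0\le Cr\sqrt{n\log n}+kn^{-c}$ vertices in total. ◀

**Proof of Corollary 4.** Suppose that $K_\ell\notin\mathcal C$, so that $G[S]$ contains no $K_\ell$. Every set of $m$ vertices of $S$ has a subset $I$ of size at least $\eta^\ell m$ that induces maximum degree at most $\eta|I|$. To find it, repeatedly pass to the neighborhood of a vertex that violates the degree bound. The chosen vertices form a clique, so this happens fewer than $\ell$ times.

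Take $C_{\mathcal C,\epsilon}=2C/(\epsilon\eta^\ell)$, and start with $W=\emptyset$. While $|S\setminus W|>\epsilon k/2$, choose such a set $I\subseteq S\setminus W$ with $|I|\ge\epsilon\eta^\ell k/2$. Theorem 3 applies to $I$, and we add the resulting set $X$ to $W$. It covers at least half of $I$, so there are at most $q=4/(\epsilon\eta^\ell)$ steps. At the end, $|W\Delta S|\le\epsilon k/2+qkn^{-2c}\le\epsilon k$. The algorithm outputs all unions of at most $q$ members of $\mathcal L$.

If $\mathcal C$ contains all complete graphs, then the adversary can make $G=K_n$, whatever $S$ is. For $k\le n/2$ and $\epsilon\le1/4$, a fixed set is within $\epsilon k$ of a uniformly random $k$-set with probability $e^{-\Omega(k)}$. So a list of polynomial size fails for almost every $S$. ◀

▶ Remark 12. For $r=2$, we can run the algorithm of [1] on every union of at most two members of $\mathcal L$. Since $|W\setminus S|\le kn^{-2c}$, this finds an induced bipartite subgraph with $(1-o(1))k-O(\sqrt{n\log n})$ vertices.

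For $r=1$ and $k\ge C\sqrt{n\log n}$, every vertex of $\bar S$ has at least $k/3$ neighbors in $S$ with high probability. Let $X$ be the set that Theorem 3 gives for $I=S$. The vertices with at most $k/4$ neighbors in $X$ are then exactly $S$. So the guarantee of a polynomial size list at $k=\Omega(\sqrt{n\log n})$ from [3, 10] survives a monotone adversary.

## 4 Conclusion

A random cut is enough to approximately list-recover an arbitrary $r$-colorable graph of size $k\gg r\sqrt{n\log n}$. We proved this for all $r$ in the plain model, and for $r\le n^c$ in the full model. The restriction enters through the estimate $k\le\Lambda s$, which limits both the number of completions glued in Lemma 9 and the losses in the sieve. We do not know whether Theorem 3 holds without it.

Our lists have polynomial size but are far from the smallest possible, and we have not addressed the question of [16] about the optimal list size. It would also be interesting to treat cuts whose edge probability tends to zero.
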